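# Learning to Order a Few Things among Unboundedly Many

Claude

*Autonomous unpublished manuscript*

## Abstract

In many ordering problems only a few items are on offer at any moment, and only a few are ever worth choosing, although the supply of items is unlimited. We study a learner that repeatedly picks one of at most $K$ available items and competes with the best ordered list of $k$ items. For arbitrary losses, the best known efficient algorithm for competing with an ordering has an approximation ratio equal to the total number of items. We show that, for every fixed $\varepsilon>0$, a ratio polynomial in $K$ and $k$ is attainable in time $(Kk)^{O(k^\varepsilon)}$ per round, with bandit feedback and however many items there are. The algorithm combines a pool of abstaining ranking experts by multiplicative weights and then chooses greedily. As a consequence, decision lists of length $k$ over examples with at most $n$ attributes present can be learned in Blum's infinite attribute model with polynomially many mistakes in time $(nk)^{O(k^\varepsilon)}$, and also in time $(nk)^{k^{o(1)}}$. The best earlier exponent known to us is $\tilde O(k^{1/3})$, which is optimal for the method that achieves it. The same pool of experts gives a superpolynomial lower bound for decision lists of exact threshold functions.

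## 1. Introduction

A system that learns to order things seldom knows in advance what the things will be. A news service, for example, may receive stories from a few dozen sources each hour, and new sources appear all the time. A reader's taste might be well described by a short list of favorite sources in order of preference. We would like the service to do nearly as well as the best such list, at a cost that does not grow with the number of sources in the world.

This is the *sleeping experts* problem with an ordering as the benchmark (Kleinberg, Niculescu-Mizil, & Sharma, 2010). Matching the best ordering efficiently is as hard as learning DNF (Kanade & Steinke, 2014). Emamjomeh-Zadeh, Wei, Luo and Kempe (2021) therefore allowed the learner's loss to exceed the benchmark by a multiplicative factor. For arbitrary losses they obtained the factor $N$, the total number of items, and they left open whether the dependence on $N$ can be removed.

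For short lists, an older problem stands in the way. In the *infinite attribute model* of Blum (1992), an example is the set of attributes that it has, at most $n$ out of an unlimited supply. Blum asked whether decision lists of length $k$ can be learned efficiently in this model. Polynomially many mistakes suffice if one spends time $(nk)^{O(k)}$. The fastest method we know of is that of Klivans and Servedio (2006), which takes time $n^{\tilde O(k^{1/3})}$ and makes a number of mistakes exponential in $\tilde O(k^{1/3})$. It represents the list as a polynomial threshold function, and a theorem of Beigel (1994) shows that this approach cannot improve the exponent $1/3$.

We show that neither $1/3$ nor any other positive exponent is inherent in these problems. Our algorithm resembles the two-stage approach of Cohen, Schapire and Singer (1999). They do not search for a good ordering. They learn weights for a pool of simple ranking experts, which may abstain and need not agree, and they turn the weighted opinion into an order only when a decision is due. In their setting the experts are given. Here we construct them, and the construction is our main contribution. Each expert is silent nearly all the time, and is described by about $k^\varepsilon$ pointers into the learner's own past mistakes. Yet on every long enough sequence of mistakes, one of the experts speaks many times and always agrees with the hidden list.

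For every integer $d$ with $1\le d\le\log k$, this gives an approximation ratio of $(Kk)^{O(2^d)}$ in time $(Kk)^{O(2^dk^{1/d})}$ per round, where $K$ bounds the number of items available at once. The same bounds hold for decision lists, with or without noise. The construction also shows that a decision list of exact threshold functions needs length $n^{\Omega(\log n)}$ to compute the inner product modulo two. This answers the question of superpolynomial lower bounds for such lists, which arises from the work of Chattopadhyay and Mande (2018).

Our running time is subexponential but not polynomial, so the polynomial-time form of Blum's question remains open. We also do not improve the ratio $N$ when the benchmark is a list of all $N$ items. Related work is discussed in Sec. 6.

## 2. Preliminaries

Let $X$ be a finite or infinite set of *items*. A *menu* is a nonempty set of at most $K$ items. It is presented in some order, so that we can refer to its $q$-th item. Comparing two item names takes unit time, and all logarithms are to base two.

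Learning proceeds in rounds. In each round an adversary chooses a menu $A$ and gives each of its items a loss in $\{0,1\}$. The learner sees $A$, picks an item from it, and is told the loss of that item only. A round in which this loss is 1 is a *mistake*.

A *$k$-list* $\rho$ is a sequence of at most $k$ distinct items. We write $\rho(A)$ for the first item of $\rho$ that belongs to $A$. If there is none, then $\rho(A)=\perp$, which has loss 1. The learner has *approximation ratio* $\alpha$ if, at all times and for every $k$-list $\rho$, it has made at most $\alpha(L(\rho)+1)$ mistakes, where $L(\rho)$ is the total loss of $\rho$ so far. This benchmark includes every total order of $X$ that ends up choosing at most $k$ different items.

To treat classification at the same time, we use slightly more general language. Each round presents an *instance* $x$, which determines a menu $A(x)$. A *policy* $h$ maps each instance $x$ to an element of $A(x)\cup\{\perp\}$. In the ordering problem, the instance is the menu itself and the policies are the $k$-lists. In classification, the instance is an example and the menu is $\{0,1\}$.

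An *expert* is a function that maps each nonempty sequence of instances $x_1,\dots,x_t$ to an element of $A(x_t)\cup\{\perp\}$. If the value is not $\perp$, we say that the expert *speaks* at position $t$ and *names* that item. Experts never see losses.

An expert *tracks $h$ at least $r$ times* on a sequence $x_1,\dots,x_T$ if

- it speaks at $r$ or more positions,
- it names the same item whenever it speaks, and
- this item equals $h(x_t)$ at every position $t$ where it speaks.

A pool of experts is *$(T,r)$-complete* for a class of policies if the following holds. For every sequence of $T$ instances, and every policy $h$ in the class that is not $\perp$ on any of them, some expert in the pool tracks $h$ at least $r$ times. Note that $r$ may be tiny compared with $T$.

## 3. Learning a Combination of Abstaining Experts

In this section we assume that a complete pool is given, and show how to learn with it. The algorithm appears in Figure 1. It shows the experts only the current instance and the instances on which it has recently made mistakes.

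---

**Algorithm Combine**

**Parameters:** a pool of $M$ experts; an epoch length $T$; a bound $K$ on menu size

At the start of each epoch, give every expert weight 1 and let the history $H$ be empty.

**Do for** each round:

1. Receive $x$, and evaluate every expert on $H$ followed by $x$.
2. For $a\in A(x)$, let $W(a)$ be the total weight of the experts that name $a$. Pick an item $\hat a$ that maximizes $W$.
3. If $\hat a$ has loss 0, change nothing. Otherwise:
   - set to zero the weight of every expert that named $\hat a$;
   - multiply by $1+1/K$ the weight of every other expert that spoke;
   - append $x$ to $H$.
4. If $H$ has length $T$, start a new epoch.

Figure 1: The on-line algorithm.

---

In the terms of Cohen et al. (1999), an expert that names $a$ is a two-valued ordering function that puts $a$ above all other items. The weighted combination of these functions is a preference function, and their Theorem 4 shows that sorting by $W$ agrees with it best. Step 2 picks the head of that order.

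**Theorem 1** *Suppose that the pool is $(T,r)$-complete for a class of policies, and that $r>K\log M$. Then for every policy $h$ in the class, Combine makes at most $T(L(h)+1)$ mistakes, where $L(h)$ is the total loss of $h$.*

**Proof:** Consider a mistake, and let $W$ be the total weight of the experts that spoke. Since $W(\hat a)\ge W/K$, the update changes the total weight by
$$-W(\hat a)+\frac{W-W(\hat a)}{K}\le0 .$$
So the total weight never exceeds $M$.

Suppose that an epoch is completed, and that $h$ has loss 0 in all $T$ of its mistake rounds. Then $h$ is not $\perp$ on any instance of the final history $H$, so some expert tracks $h$ at least $r$ times on $H$. Whenever this expert spoke in a mistake round, it named an item of loss 0, which was therefore not $\hat a$. Its final weight is thus at least $(1+1/K)^r\ge2^{r/K}>M$, a contradiction.

Hence every completed epoch contains a round in which $h$ has loss 1. Each epoch contains at most $T$ mistakes, and at most one epoch is incomplete. $\square$

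## 4. Building a Small Pool of Experts

It remains to build a pool that is complete for $k$-lists. The obvious pool has one pointer for each item of the list, and so its size is exponential in $k$. To do better, we look for a subsequence of the menus on which the hidden list uses only a $1/w$ fraction of its items, and then recurse on that subsequence.

An attempt to find such a subsequence can fail, because many items of the list may turn up in it. In that case, however, a *single* pointer describes the failed subsequence, and so describes a moderately small set containing *all* of those items. We will arrange that later attempts avoid them. There can then be fewer than $w$ failures.

### 4.1 Avoiding a Set of Items

Let $S$ be a sequence of menus, $F$ a set of items, and $B$ a positive integer. Menus at different positions count as different members of $S$. We cannot afford to delete all members that meet $F$, since one irrelevant item of $F$ might occur in all of them. Instead, to *thin* $S$ is to delete, simultaneously for every $u\in F$, the first $B$ members of $S$ that contain $u$ (or all of them, if there are fewer). This deletes at most $|F|B$ members. Let $S^0=S$, and let $S^j$ be the result of thinning $S^{j-1}$.

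A *pointer* is a triple $(j,t,q)$ of positive integers. Let $v$ be the $q$-th item of the $t$-th member of $S$. We define $\mathrm{Extract}(S,F,B;j,t,q)$ to consist of the first $B$ members of $S^j$ that contain $v$ and have position at least $t$ in $S$. If there are fewer than $B$ such members, it consists of all of them. If $v$ does not exist, it is empty.

Whether a member of $S$ survives a thinning depends only on that member and the ones before it. The same is therefore true of whether it is extracted, so extraction can be carried out on-line.

As an example, let $B=2$, $F=\{a\}$, $\rho=(a,b)$, and
$$S=\{a,b\},\ \{a,b\},\ \{a,b\},\ \{b\},\ \{b\}.$$
In $S$, the first item of $\rho$ that occurs at least twice is $a$. One thinning deletes the first two menus. The first item that occurs at least twice is now $b$, but one occurrence of $a$ is left. A second thinning removes it, and $b$ still occurs twice. The next theorem shows that repeated thinning always reaches such a stable point.

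**Theorem 2** *Let $\rho$ be a $\kappa$-list, and let $S$ be a sequence of $m\ge\kappa B(|F|+1)$ menus, each containing an item of $\rho$. Then there are a pointer $(j,t,q)$ with $j\le\kappa$, $t\le m$, $q\le K$, and an item $v$ of $\rho$, such that $\mathrm{Extract}(S,F,B;j,t,q)$ has the following properties:*

1. *It has exactly $B$ members, and each contains $v$.*
2. *No member contains an item of $F$ that precedes $v$ in $\rho$.*

**Proof:** For $0\le j\le\kappa$, the sequence $S^j$ has at least $m-\kappa|F|B\ge\kappa B$ members. Each contains an item of $\rho$, so some item of $\rho$ occurs in at least $B$ of them. Let $v_j$ be the first such item in $\rho$.

Since $S^j$ is a subsequence of $S^{j-1}$, the item $v_j$ does not precede $v_{j-1}$. The $\kappa+1$ items $v_0,\dots,v_\kappa$ thus move monotonically along a list of length at most $\kappa$. It follows that $v_{j-1}=v_j$ for some $1\le j\le\kappa$. Call this item $v$.

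Let $t$ be the position in $S$ of the first member of $S^j$ that contains $v$, and let $q$ be the position of $v$ in that menu. Since $v=v_j$, property 1 holds. Now let $u\in F$ precede $v$ in $\rho$. Since $v=v_{j-1}$, the item $u$ occurs in fewer than $B$ members of $S^{j-1}$. The $j$-th thinning deletes all of these, which gives property 2. $\square$

### 4.2 Few Pointers Are Enough

Fix integers $w\ge2$ and $r\ge1$, and define
$$T_0=r,\qquad T_d=w^{d+2}K\,T_{d-1}^2\quad(d\ge1). \tag{1}$$
Figure 2 defines a pool $\mathcal E_d$ of experts for sequences of $T_d$ menus. The experts abstain on longer sequences.

---

**Pool $\mathcal E_0$.** There is one expert for each $q\le K$. It names the $q$-th item of the first menu whenever that item exists and is available, and otherwise abstains.

**Pool $\mathcal E_d$, for $d\ge1$.** Let $\kappa=w^d$, $B=T_{d-1}$ and $m=\kappa wKB^2$, so that $T_d=wm$. Divide the sequence into consecutive blocks $S_1,\dots,S_w$ of length $m$. There is one expert for each choice of

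- an index $i\le w$,
- pointers $p_1,\dots,p_i\in\{1,\dots,\kappa\}\times\{1,\dots,m\}\times\{1,\dots,K\}$, and
- an expert $e\in\mathcal E_{d-1}$.

**let** $F_1=\emptyset$

**for** $l=1,\dots,i$ **do**

- **let** $Z_l=\mathrm{Extract}(S_l,F_l,B;p_l)$
- **let** $F_{l+1}$ be $F_l$ together with all items in the members of $Z_l$

The expert passes the members of $Z_i$ to $e$ as they arrive, and answers as $e$ does. At all other positions it abstains.

Figure 2: The recursive pool of experts.

---

The set $F_l$ is known before block $l$ begins, and extraction is on-line. So these are experts in the sense of Sec. 2. Each can be evaluated in time polynomial in $T_d$ and $K$.

**Theorem 3** *For every $d\ge0$, the pool $\mathcal E_d$ has at most $KT_d^{4w}$ experts and is $(T_d,r)$-complete for $w^d$-lists.*

**Proof:** We use induction on $d$. The pool $\mathcal E_0$ has $K$ experts. If the only item of a 1-list lies in all $r$ menus, then the expert that points to it tracks the list $r$ times.

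Now let $d\ge1$. There are $\kappa mK\le m^2$ pointers, so there are at most $wm^{2w}\le T_d^{2w}$ ways to choose $i$ and $p_1,\dots,p_i$. Since $T_{d-1}^2\le T_d$,
$$|\mathcal E_d|\le T_d^{2w}\cdot KT_{d-1}^{4w}\le KT_d^{4w}.$$

For completeness, let $\rho$ be a $\kappa$-list that meets all $T_d$ menus. We choose pointers $p_1,\dots,p_w$ in turn, one for each block. When block $l$ is reached, $|F_l|\le(w-1)KB$, and so
$$\kappa B(|F_l|+1)\le\kappa wKB^2=m .$$
Theorem 2 therefore applies to $S_l$ and $F_l$. Let $p_l$ and $v_l$ be the pointer and the item that it provides, and put
$$D_l=\{\rho(A):A\text{ a member of }Z_l\}\setminus\{v_l\}.$$

Every member of $Z_l$ contains $v_l$, so every item of $D_l$ precedes $v_l$ in $\rho$. By property 2, $D_l$ is disjoint from $F_l$. By construction, $D_l\subseteq F_{l+1}$. Since $F_1\subseteq F_2\subseteq\cdots$, the sets $D_1,\dots,D_w$ are pairwise disjoint. None of them contains the last item of $\rho$. Hence
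$$\sum_{l=1}^w|D_l|\le w^d-1,$$
and there is an index $i$ with $|D_i|\le w^{d-1}-1$.

Let $\rho'$ be the sublist of $\rho$ formed by $D_i\cup\{v_i\}$. It is a $w^{d-1}$-list, and $\rho'(A)=\rho(A)\ne\perp$ for every member $A$ of $Z_i$. The sequence $Z_i$ has exactly $B=T_{d-1}$ members. By induction, some $e\in\mathcal E_{d-1}$ tracks $\rho'$ at least $r$ times on $Z_i$. The expert of $\mathcal E_d$ given by $i$, $p_1,\dots,p_i$ and $e$ then tracks $\rho$ at least $r$ times on the whole sequence. $\square$

Notice that the expert never learns which items of $F_l$ belong to $\rho$. It pays for the others through the length of the blocks, and not through additional pointers.

We will need a closed form for Eq. (1). With $c=w^{d+2}K$, we have $cT_l\le(cT_{l-1})^2$ for $1\le l\le d$, and hence
$$T_d\le(w^{d+2}Kr)^{2^d}. \tag{2}$$

### 4.3 The Ratio Need Not Depend on the Number of Items

We can now put the two parts together.

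**Theorem 4** *Let $k\ge2$, and let $d$ be an integer with $1\le d\le\log k$. There is a deterministic algorithm with bandit feedback whose approximation ratio against $k$-lists is at most $(4Kk^2)^{7\cdot2^d}$, and whose running time per round is $(Kk)^{O(2^dk^{1/d})}$. Neither bound depends on $|X|$.*

**Proof:** Let $w=\lceil k^{1/d}\rceil$ and $\kappa=w^d$. Then $2\le w\le2k^{1/d}$ and $k\le\kappa\le2^dk\le k^2$. Put
$$Q=4K\kappa\ge8,\qquad r=Q^4,\qquad T=T_d,\qquad M=|\mathcal E_d| .$$
Since $w^{d+2}K\le Q^3$, Eq. (2) gives $T\le Q^{7\cdot2^d}$. By Theorem 3,
$$\log(MT^3)\le(1+28w2^d+21\cdot2^d)\log Q\le40\,w2^d\log Q .$$
We also have $w2^d\le2\kappa$, and therefore
$$K\log(MT^3)\le20\,Q\log Q<r. \tag{3}$$
(The factor $T^3$ will be used in Sec. 5.1.)

Theorem 1 now applies to the pool $\mathcal E_d$, and shows that Combine has ratio $T$. The weights are rational numbers of bit length polynomial in $T$ and $K$. A round thus takes time $M\cdot\mathrm{poly}(T,K)=Q^{O(w2^d)}$. $\square$

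Two choices of $d$ are of particular interest.

- For fixed $\varepsilon>0$, take $d=\lceil1/\varepsilon\rceil$, increasing $k$ to $2^d$ if necessary. The ratio is polynomial in $K$ and $k$, and the time is $(Kk)^{O(k^\varepsilon)}$.
- For $d=\lfloor\sqrt{\log k}\rfloor$, the ratio and the time are both at most
$$(Kk)^{2^{O(\sqrt{\log k})}}=(Kk)^{k^{o(1)}}.$$

## 5. Results for Decision Lists

A *decision list* of length $k$ is a sequence of $k$ tests, each with an output bit, followed by a default bit. Its value is the bit of the first test that succeeds, or the default if none does (Rivest, 1987). We give two applications of our pool to such lists.

### 5.1 Learning with Infinitely Many Attributes

An example is now a set $x$ of at most $n$ attributes from an arbitrary universe. Each test has the form "$u\in x$" or "$u\notin x$." In each round the learner sees an example, predicts a bit, and is told the label. The labels are arbitrary.

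The only new difficulty is that infinitely many negative tests succeed on each example. We deal with it by letting one earlier example say which of them matter.

**Theorem 5** *Let $n,k\ge1$, and let $d$ be an integer with $1\le d\le\log(k+1)$. There is a deterministic algorithm that runs in time $(2nk)^{O(2^dk^{1/d})}$ per round and makes at most*
$$(2nk)^{O(2^d)}\,(L+1)$$
*mistakes, where $L$ is the smallest number of errors made by a decision list of length $k$.*

**Proof:** Choose $Q,r,T,M$ and $\mathcal E_d$ as in the proof of Theorem 4, with $K=2n+1$ and with $k+1$ in place of $k$. For examples $z$ and $x$, define the menu
$$A_z(x)=\{(u,+):u\in x\}\ \cup\ \{(u,-):u\in z\setminus x\}\ \cup\ \{\star\},$$
which has at most $K$ items. We identify $(u,+)$ with the test "$u\in x$" and $(u,-)$ with the test "$u\notin x$."

Fix a decision list $h$. The *depth* of an example is the index of the first test that succeeds on it, or $k+1$ if none does. Suppose that $z$ has depth $i$. Let $\rho_z$ consist of the first $i-1$ tests of $h$, with repetitions removed, followed by $\star$. This is a $(k+1)$-list.

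The first $i-1$ tests fail on $z$, so each negative test among them concerns an attribute of $z$. Each of these $i-1$ tests therefore succeeds on $x$ if and only if it belongs to $A_z(x)$. Consequently, if $x$ has depth at most $i$, then $\rho_z(A_z(x))$ is the test at which $x$ stops when its depth is less than $i$, and is $\star$ when its depth is $i$. On such examples, $h(x)$ is determined by $\rho_z(A_z(x))$.

We now build a pool for sequences of $T'=1+(k+1)T$ examples. Regard such a sequence as one initial example followed by $k+1$ blocks of length $T$. An expert is given by a block, a position before that block, an expert $e\in\mathcal E_d$, and a bit $b$. Let $z$ be the example at the chosen position. The expert passes $A_z(x)$ to $e$ for each example $x$ of its block, and names $b$ whenever $e$ speaks. Otherwise it abstains. Since $2(k+1)\le T$ and $T'\le T^2$, this pool has at most $MT^3$ experts.

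After the initial example, the greatest depth seen so far can increase at most $k$ times. So in some block it does not increase. Choose that block, and let $z$ be a deepest example before it. By Theorem 3, some $e$ tracks $\rho_z$ at least $r$ times on the menus of the block. It names the same item each time, so $h$ has the same value $b$ on all the examples where $e$ speaks. The corresponding expert tracks $h$ at least $r$ times.

The pool is thus $(T',r)$-complete for decision lists of length $k$. Its menus are $\{0,1\}$, and $r>2\log(MT^3)$ by Eq. (3). Theorem 1 bounds the number of mistakes by $T'(L+1)$. The running time is bounded as in Theorem 4. $\square$

When $L=0$, this is Blum's model. For each fixed $\varepsilon>0$ we obtain $\mathrm{poly}(n,k)$ mistakes in time $(2nk)^{O(k^\varepsilon)}$. With $d$ near $\sqrt{\log k}$, the time and the number of mistakes are both $(2nk)^{k^{o(1)}}$.

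The theorem also gives an agnostic learner for random examples. Write the mistake bound as $\alpha(L+1)$. Run the algorithm on $m$ independent labeled examples, and output its prediction rule from a uniformly random round. If the best list has error $\mathrm{OPT}$, then $\mathbf E[L]\le m\cdot\mathrm{OPT}$, so the expected error of the output is at most $\alpha\cdot\mathrm{OPT}+\alpha/m$. The factor $\alpha$ does not depend on the total number of attributes.

### 5.2 Lists of Equalities Cannot Compute Inner Product

Let $x,y\in\{0,1\}^n$. An *equality test* has the form $f(x)=g(y)$, where $f$ and $g$ are arbitrary functions. Every exact threshold function $\sum_ia_ix_i+\sum_ib_iy_i=c$ is such a test, whatever its real coefficients. Let $\mathrm{IP}(x,y)=\sum_ix_iy_i \bmod 2$.

**Theorem 6** *Every decision list of equality tests that computes $\mathrm{IP}$ has length $n^{\Omega(\log n)}$.*

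**Proof:** Let the tests be $f_j(x)=g_j(y)$ for $j=1,\dots,k$. Define the menu and the $(k+1)$-list
$$A(x)=\{(j,f_j(x)):j\le k\}\cup\{\star\},\qquad \rho_y=\big((1,g_1(y)),\dots,(k,g_k(y)),\star\big).$$
The item $\rho_y(A(x))$ identifies the first test that succeeds, or is $\star$ if none does. It therefore determines $\mathrm{IP}(x,y)$.

Put $K=k+1$, $d=\lceil\sqrt{\log K}\rceil$, $w=2^d$ and $r=2^{8d}$, so that $K\le w^d$. Let $T=T_d$ and $M=|\mathcal E_d|$. Since $w^{d+2}Kr\le2^{12d^2}$, Eq. (2) and Theorem 3 give
$$\log T\le12d^22^d,\qquad 1+\log M\le50\,d^24^d<r .$$

Suppose that $n\ge r\log T$. Then we can choose $x_1,\dots,x_T\in\{0,1\}^n$ so that any $r$ of them are linearly independent modulo 2. Indeed, each new vector need only avoid the sums of at most $r-1$ earlier ones, and there are at most $T^{r-1}<2^n$ such sums.

Run the experts on $A(x_1),\dots,A(x_T)$. The positions at which an expert speaks do not depend on $y$. By Theorem 3, for every $y$ there is an expert that speaks at $r$ or more positions $t$, with $\mathrm{IP}(x_t,y)$ the same at all of them. For any one expert, linear independence shows that this happens for at most a $2^{1-r}$ fraction of the vectors $y$. Hence $M2^{1-r}\ge1$, contradicting $1+\log M<r$.

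It follows that $n<r\log T\le12d^22^{9d}$, and so $d=\Omega(\log n)$. Finally, $\log(k+1)>(d-1)^2$. $\square$

## 6. Related Work

The plan of weighting abstaining ranking experts, and ordering only afterwards, also appears in Cohen et al. (1999). The update in Figure 1 is a variant of the "specialist" updates of Blum (1997) and Freund, Schapire, Singer and Warmuth (1997). Experts indexed by positions in the input sequence were used by Ben-David, Pál and Shalev-Shwartz (2009). Theorem 2 is reminiscent of an argument of Impagliazzo and Williams (2010), who take the first large rectangle in a list of rectangles and delete the small ones before it. Their deletion is affordable because the whole list is short and visible. In our problem the hidden items lie among unboundedly many others, and the recursion of Theorem 3 is what makes deletion affordable.

For sleeping experts, Kleinberg et al. (2010) gave optimal regret bounds with exponential running time. Hazan, Kale and Shalev-Shwartz (2012) gave an efficient algorithm for menus of size two. The work closest to Theorem 4 is that of Emamjomeh-Zadeh et al. (2021). Besides the ratio $N$ for arbitrary losses, they obtain ratios $O(\log K)$ and $O(K^2)$ when every menu has exactly one or exactly two items of loss zero. Their algorithms take polynomial time and compete with full orderings, but their additive terms are polynomial in $N$. Ours restricts the length of the benchmark and takes more time. In exchange, it places no restriction on the losses and has no dependence on $N$. For disjunctions, which are a special case of decision lists, Awasthi, Blum and Sheffet (2010) obtained a polynomial-time agnostic learner whose ratio is roughly the cube root of the number of variables.

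Decision lists over a fixed set of $N$ variables can be learned with a mistake bound polynomial in $N$ (Helmbold, Sloan, & Warmuth, 1990). Winnow (Littlestone, 1988) makes $2^{O(k)}\log N$ mistakes, and algorithms of this attribute-efficient kind carry over to the infinite attribute model (Blum, Hellerstein, & Littlestone, 1995). Klivans and Servedio (2006) reduced the exponent to $\tilde O(k^{1/3})$ by running Winnow on monomials. Servedio, Tan and Thaler (2012) refined the tradeoff and the corresponding lower bounds. Better results are known when the list has few alternations (Dhagat & Hellerstein, 1994) or the distribution is restricted (Long & Servedio, 2006). Theorem 5 makes neither assumption. Its mistake bound is polynomial, rather than logarithmic, in the size of an example, so it does not resolve attribute-efficient learning on dense examples.

Exponential lower bounds are known for decision lists of ordinary threshold functions (Turán & Vatan, 1997). Exact thresholds have been harder to handle. Chattopadhyay and Mande (2018) showed that a short list of equalities can have exponentially large sign-rank. This rules out the usual lower bound methods, and it singles out these lists as an obstacle to lower bounds for depth-two threshold circuits. We know of no superpolynomial lower bound for them prior to Theorem 6.

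## 7. Conclusions

We have studied how to compete with a short ordering when the items come from an unlimited supply. The learner never tries to identify the ordering. It combines experts that almost always abstain, and it relies on a combinatorial fact: any long sequence of small menus has a subsequence on which the hidden list always makes the same choice, and this subsequence can be recognized on-line from $k^{o(1)}$ pointers.

This fact gave an approximation ratio for sleeping bandits that is independent of the number of items. It also gave an $(nk)^{k^{o(1)}}$-time algorithm for decision lists in the infinite attribute model, and a superpolynomial lower bound for lists of exact thresholds.

The exponent $2^{O(\sqrt{\log k})}$ comes from balancing the $w$ pointers used at each level against the squaring of the sequence length in Eq. (1). If the squaring could be replaced by multiplication by a polynomial in $K$ and $k$, the same argument would give quasi-polynomial time. Whether polynomial time is possible remains open.
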